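# The Exact Error Exponent of Iterative Weak Learnability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cho, Libgober and Ding showed that the training error of multiclass boosting decays exponentially if the weak learner beats random guessing among the classes not yet eliminated. We determine the best possible exponent. For every number of classes and every edge $\gamma\le 1/6$, it is given exactly by a scalar recursion. A new elimination algorithm attains it, with a leading constant independent of the number of classes, and no black-box booster has a larger exponent. As $\gamma\to0$, three classes require $57/49$ times as many rounds as two, and arbitrarily many classes require only $1.557\ldots$ times as many. The result extends to a family of edges that vary with the number of remaining classes.

**Keywords:** Multiclass Boosting, Iterative Weak Learnability, Error Exponent, Lower Bounds

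## 1 INTRODUCTION

The speed of binary boosting is known exactly. If every weak classifier has accuracy $1/2+\gamma$, then $T$ rounds of AdaBoost [9] give training error at most $e^{-\rho_{\rm bin}T}$, where
$$\rho_{\rm bin}=-\tfrac12\ln(1-4\gamma^2).$$
By Freund's analysis of boost-by-majority [8], this exponent cannot be improved.

With $k\ge3$ classes, accuracy slightly above $1/k$, as assumed by SAMME [13], does not suffice for boosting [10]. Cho, Libgober and Ding [7], following [6], require instead that the weak learner keep beating random guessing as classes are eliminated. Their algorithm, AdaBoost.Iter, runs $k-1$ epochs of $K$ rounds. Their main result (Theorem 6.2 of [7]) bounds its training error by $ke^{-\rho K}$ for some $\rho>0$. The $\rho$ in their proof is at most $\rho_{\rm bin}$, so the guaranteed exponent per round is at most $\rho_{\rm bin}/(k-1)$.

Brukhim, Daniely, Mansour and Moran [3] express the condition through lists of candidate classes. They fit $m$ examples in $O(\gamma^{-3}\ln^2m)$ rounds for any $k$. Lists are also central in [2, 4]. Mukherjee and Schapire [10] derive optimal boosters from drifting games [12], but for conditions defined by cost matrices. We know of no earlier determination of the optimal exponent under iterative weak learnability for any $k\ge3$.

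This paper determines that exponent. Let $\gamma\le1/6$ and $p_s=1/s+\gamma$. Put $\lambda^*_1=\lambda^*_2=1/(2\rho_{\rm bin})$, and for $s\ge3$ let $\lambda^*_s>0$ be the unique solution of
$$\max_{\nu>0}\Big[-\nu-\sum_{j=1}^s\lambda^*_j\ln\big(1-p_s+p_se^{-\nu/\lambda^*_j}\big)\Big]=1.\tag{1}$$
We prove that **the optimal exponent is exactly $1/\Lambda_k$, where $\Lambda_k=\lambda^*_1+\dots+\lambda^*_k$.** Our algorithm, ElimBoost, has training error at most $Ce^{-T/\Lambda_k}$ for an absolute constant $C$. Every booster that does not memorize the sample can be forced to have error at least $e^{-T/\Lambda_k-o(T)}$. Moreover, $\Lambda_k\le4/\gamma^2$ for all $k$. As in [7], each instance consults one weak classifier per round. Section 3 relates rounds to calls.

ElimBoost has no common epochs. Each instance drops a class as soon as the evidence against it is sufficient, and scores are never reset. Evidence is measured at $k$ learning rates simultaneously, one for each position the class may take in the elimination order. The lower bound must also cover boosters that test only some of the surviving classes or revive discarded ones. Its key step is an inequality between three consecutive list sizes (Proposition 4.3), which implies that these options do not improve the exponent.

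Several tools come from sequential testing. Mixtures of exponential tests go back to Robbins [11], and change of measure for adaptively chosen experiments to Chernoff [5]. Charging each candidate according to its elimination rank is familiar from best-arm identification [1].

Sections 2 and 3 give the model. Section 4 studies the optimization problem behind (1). Section 5 builds the algorithm, and Section 6 states the upper and lower bounds. Section 7 evaluates the exponent for small edges, and Section 8 concludes.

## 2 PRELIMINARIES

Let $X$ be the instance space and $A=\{1,\dots,k\}$ the set of classes. The sample $S$ consists of $m$ instances $x$ with labels $y(x)$. We write $\mathrm{kl}(q\|p)$ for the relative entropy between Bernoulli distributions.

**Definition 2.1.** A *plan* of length $T$ consists of maps $L_t:X\times A^{t-1}\to2^A$ for $t\le T$, and a map $f:X\times A^T\to A$. Given weak classifiers $h_1,\dots,h_T$, the *list* of $x$ in round $t$ is
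$$L_t(x)=L_t(x,h_1(x),\dots,h_{t-1}(x)),$$
and the final classifier is $f(x,h_1(x),\dots,h_T(x))$.

An instance is *active* in round $t$ if $|L_t(x)|\ge2$. Its *vote* $h_t(x)$ then lies in $L_t(x)$. An inactive instance receives a fixed dummy vote.

In round $t$, a *booster* uses the labeled sample and all earlier answers to choose $L_t$ and weights $d_t\ge0$. The weights are supported on the active examples with $y(x)\in L_t(x)$. The weak learner answers with $h_t$. After round $T$ the booster chooses $f$. Boosters are deterministic.

A lower bound must exclude boosters that copy the training labels into $f$.

**Definition 2.2.** A booster is *non-memorizing* if, for fixed $k$ and $T$ and any $m$ given instances, it produces only $e^{o(m)}$ different plans on these instances as the labels and answers vary.

If the lists and the output depend on $x$ only through its votes, the number of plans is bounded independently of $m$. This covers AdaBoost, SAMME, AdaBoost.Iter, the booster of [3], and ours.

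## 3 ITERATIVE WEAK LEARNABILITY

A *profile* is a sequence $1>p_2>\dots>p_k$ with $p_s>1/s$. The main example is the *constant edge* profile $p_s=1/s+\gamma$.

**Definition 3.1.** An answer $h$ to lists $L$ and weights $d$ is *valid* if
$$\sum_{x:\,d(x)>0}d(x)\big(\mathbb I[h(x)=y(x)]-p_{|L(x)|}\big)\ge0.\tag{2}$$
It is *valid for each size* if, for every $s$, (2) holds with the sum restricted to $|L(x)|=s$.

When all lists have size $s$, (2) is the better-than-random-guess condition of [3]. It is also inequality (7) of [7], with $\rho_i=2(p_s-1/s)$. That paper states the inequality for subsets of $A$, but applies it after renumbering the surviving classes separately at each instance, so the list form is the one its proof uses.

A weak learner that accepts only equal-size lists is enough for our purposes. Split the sample by list size, call the learner on each part, and let each instance consult the classifier for its own size. The resulting answer is valid for each size. A round then takes up to $k-1$ calls on disjoint parts of the sample, and each instance still consults one weak classifier. If the learner accepts mixed sizes, a round is one call.

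Our upper bound needs only validity, and our lower bound holds with validity for each size. The exponent is therefore the same under both conventions.

A standard averaging argument shows that boostable classes handle mixed sizes directly.

**Proposition 3.2.** *Suppose a distribution over a class $\mathcal H$ has vote shares $F^a(x)=\mathbf P(h(x)=a)$ with $F^{y(x)}(x)\ge F^a(x)+2\gamma$ for all $x\in S$ and $a\ne y(x)$. Then for any lists and weights there are $h\in\mathcal H$ and an ordering of $A$ such that the following answer is valid with constant edge $\gamma$: predict $h(x)$ if it is listed, and otherwise the first listed class.*

*Proof.* Draw $h$ from the distribution and the ordering uniformly. If $L(x)$ has size $s\ge2$ and contains $y(x)$, the prediction is correct with probability
$$\frac1s+\frac1s\sum_{a\in L(x)}\big(F^{y(x)}(x)-F^a(x)\big)\ge\frac1s+\gamma .$$
So (2) holds in expectation, and hence for some choice. □

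## 4 THE EXPONENT

### 4.1 The Information in One Vote

Let $\varphi_s(q)=\mathrm{kl}(q\|p_s)$ for $q\le p_s$, and $\varphi_s(q)=0$ otherwise. This is the evidence against a class that receives a share $q$ of the votes in a list of size $s$. It lies in $[0,\kappa_0]$, where $\kappa_0=-\ln(1-p_2)$.

For nonnegative $\lambda$, define $I_1=0$ and
$$I_s(\lambda)=\min_{q\in\Delta_s}\sum_{j=1}^s\lambda_j\varphi_s(q_j),$$
where $\Delta_s$ is the probability simplex. For a longer vector, $I_s$ uses the first $s$ coordinates. Also put
$$\psi(p,\ell,\nu)=-\ell\ln(1-p+pe^{-\nu/\ell}),\qquad G_s(\lambda,\nu)=\sum_{j=1}^s\psi(p_s,\lambda_j,\nu)-\nu,$$
with $\psi(p,0,\nu)=0$.

**Lemma 4.1.**

(a) *$I_s$ is symmetric, concave, continuous, nondecreasing and homogeneous of degree one. If $\lambda_s=0$, then $I_s(\lambda)\le I_{s-1}(\lambda)$, and the inequality is strict when $I_{s-1}(\lambda)>0$.*

(b) *$I_s(\lambda)\ge G_s(\lambda,\nu)$ for all $\nu>0$.*

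(c) *$I_s(\lambda)>0$ if and only if more than $1/p_s$ of $\lambda_1,\dots,\lambda_s$ are positive. In that case there is a unique $\nu>0$, called the multiplier, for which the numbers*
$$q_j=\frac{p_se^{-\nu/\lambda_j}}{1-p_s+p_se^{-\nu/\lambda_j}}\qquad(q_j=0\text{ if }\lambda_j=0)\tag{3}$$
*sum to one. This $q$ is the unique minimizer, and $I_s(\lambda)=G_s(\lambda,\nu)$.*

*Proof.* The function $I_s$ is the minimum of a symmetric family of linear functions with bounded nonnegative coefficients. For the last claim in (a), append a zero to the minimizer for $I_{s-1}$. Then use $\varphi_s\le\varphi_{s-1}$, which is strict where $\varphi_{s-1}>0$. For $s=2$, take $q=(1,0)$.

Differentiation shows that, for $\nu>0$,
$$\min_{0\le q\le1}\{\lambda_j\varphi_s(q)+\nu q\}=\psi(p_s,\lambda_j,\nu),\tag{4}$$
with unique minimizer (3). Summing over $j$ gives (b).

Let $n$ be the number of positive coordinates. If $np_s\le1$, each of them can receive mass $p_s$, so $I_s=0$. Otherwise the sum of (3) decreases strictly from $np_s>1$ to $0$ as $\nu$ increases. At the $\nu$ where it equals one, the sum of the bounds (4) is attained at (3) and nowhere else. The value is positive because every $q_j<p_s$. □

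### 4.2 Regular Profiles

**Definition 4.2.** A profile is *regular* if, for $2\le s<k$ and $\lambda\in[0,\infty)^s$,
$$I_s(\lambda)>0\ \text{ and }\ I_s(\lambda)\ge I_{s-1}(\lambda)\quad\Longrightarrow\quad I_{s+1}(\lambda_1,\dots,\lambda_s,\lambda_s)>I_s(\lambda).$$

In words, if adding a class to a list loses no information, then adding another class of the same weight gains information. By Lemma 4.1(a), the hypothesis forces $\lambda_s>0$.

**Proposition 4.3.** *For every $k$ and $0<\gamma\le1/6$, the constant edge profile is regular.*

*Proof.* First let $s=2$, so that $\lambda_1,\lambda_2>0$. By (3), the minimizer for $I_3(\lambda_1,\lambda_2,\lambda_2)$ is $(p_3-\delta_1,p_3-\delta_2,p_3-\delta_2)$, where $\delta_1,\delta_2>0$ and $\delta_1+2\delta_2=3\gamma$. Pinsker's inequality gives
$$I_3(\lambda_1,\lambda_2,\lambda_2)\ge2\lambda_1\delta_1^2+4\lambda_2\delta_2^2.$$
The vector $(p_2-\frac23\delta_1,\ p_2-\frac43\delta_2)$ belongs to $\Delta_2$. Its coordinates and $p_2$ lie in $[\frac13,\frac23]$, where the second derivative of $\mathrm{kl}(\cdot\|p_2)$ is at most $9/2$. Hence $I_2(\lambda)\le\lambda_1\delta_1^2+4\lambda_2\delta_2^2$, which is strictly smaller.

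Now let $s\ge3$, so that $p_s\le1/2$. Let $\nu$ be the multiplier of $I_s(\lambda)$, and write
$$E(p)=\sum_{j<s}\psi(p,\lambda_j,\nu),\qquad e(p)=\psi(p,\lambda_s,\nu).$$
Since $G_s(\lambda,\nu)=I_s(\lambda)\ge I_{s-1}(\lambda)\ge G_{s-1}(\lambda,\nu)$, we have $E(p_{s-1})-E(p_s)\le e(p_s)$. The function $E$ is convex, and $(p_s-p_{s+1})/(p_{s-1}-p_s)=(s-1)/(s+1)$. Therefore
$$E(p_s)-E(p_{s+1})\le\frac{s-1}{s+1}\,e(p_s).$$
Lemma 4.1(b), applied with the same $\nu$, now gives
$$I_{s+1}(\lambda,\lambda_s)-I_s(\lambda)\ge\frac2{s+1}\big[(s+1)e(p_{s+1})-s\,e(p_s)\big].\tag{5}$$

It remains to show that the bracket is positive. Put $u=1-e^{-\nu/\lambda_s}$. For real $\sigma\in[s,s+1]$, let $p_\sigma=1/\sigma+\gamma$ and $\omega_\sigma=p_\sigma u/(1-p_\sigma u)$.

The differences $p_s-q_j$ in (3) are nonnegative and sum to $s\gamma$. The last of them equals $(1-p_s)\omega_s$. Thus $\omega_\sigma\le\omega_s\le2s\gamma\le2\sigma\gamma$. Since $\ln(1+\omega)>\omega/(1+\omega/2)$ for $\omega>0$,
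$$\frac{d}{d\sigma}\big[\sigma e(p_\sigma)\big]=\lambda_s\Big[\ln(1+\omega_\sigma)-\frac{\omega_\sigma}{1+\sigma\gamma}\Big]>0 .$$
So the right side of (5) is positive. □

### 4.3 The Optimal Learning Rates

Call $\lambda\in[0,\infty)^n$ *feasible* if $I_s(\lambda)\ge1$ for $2\le s\le n$, and *tight* if all these inequalities are equalities. Large constant vectors are feasible. For $2\le n\le k$ and $r\in(0,\infty)^n$, define
$$V_n(r)=\min\{\lambda\cdot r:\lambda\text{ feasible}\}.$$
The minimum is attained, and the minimizers stay bounded as $r$ ranges over a compact subset of $(0,\infty)^n$.

**Proposition 4.4.** *Let the profile be regular and let $r_1\ge\dots\ge r_n>0$. Then $V_n(r)$ has a unique minimizer $\lambda$. It is tight and positive, and $\min(\lambda_1,\lambda_2)>\lambda_3>\dots>\lambda_n$.*

*Proof.* Suppose first that $r$ is strictly decreasing and that a minimizer $\lambda$ is not tight. Let $s$ be the smallest index maximizing $I_s(\lambda)$. Then $I_s(\lambda)>1$ and $I_s(\lambda)>I_{s-1}(\lambda)$, so $\lambda_s>0$. If $s=n$, we can lower $\lambda_n$, a contradiction.

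If $s<n$, then $\lambda_{s+1}<\lambda_s$, since otherwise regularity and monotonicity would give $I_{s+1}(\lambda)>I_s(\lambda)$. Move a small amount from $\lambda_s$ to $\lambda_{s+1}$. The constraints below $s$ are unchanged, and constraint $s$ has slack. Those above $s$ are preserved by symmetry and concavity. The objective decreases, again a contradiction.

For general sorted $r$, approximation by strictly decreasing vectors gives a tight minimizer $\lambda$. A tight vector is positive by Lemma 4.1. Regularity gives $\lambda_{s+1}<\lambda_s$ for $s\ge2$, and exchanging the first two coordinates gives $\lambda_3<\lambda_1$.

Suppose there is a second minimizer. The set of minimizers is convex, so there is then a positive minimizer $\lambda'\ne\lambda$. Every positive minimizer has $I_n=1$, since otherwise its last coordinate could be lowered. So $I_n=1$ at $\lambda$, at $\lambda'$ and at their midpoint. The minimizing $q$ for the midpoint therefore minimizes for both $\lambda$ and $\lambda'$. By (3) these vectors are proportional, and by homogeneity they are equal, a contradiction. □

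For a regular profile, let $\lambda^*$ be the minimizer for $V_k(1,\dots,1)$, and put $\Lambda_k=\sum_j\lambda^*_j$. Uniqueness and symmetry give
$$\lambda_1^*=\lambda_2^*=\frac1{2\,\mathrm{kl}(1/2\|p_2)}.$$
By Lemma 4.1(c), lowering a positive coordinate strictly lowers a positive value of $I_s$. Hence $I_s(\lambda^*)=1$ determines $\lambda_s^*$ from the earlier coordinates. This is recursion (1), and its terms do not depend on $k$.

## 5 ALGORITHM CONSTRUCTION

### 5.1 Parameters

ElimBoost takes a profile, a horizon $T$ and a positive feasible vector $\lambda\in\mathbb R^k$. The intended choice is $\lambda^*$. Define
$$\Lambda=\sum_j\lambda_j,\qquad\pi_j=\lambda_j/\Lambda,\qquad\mathrm{Ent}(\pi)=-\sum_j\pi_j\ln\pi_j,\qquad b=T/\Lambda-\mathrm{Ent}(\pi)-\kappa_0 .$$
Let $\nu_s$ be the multiplier of $I_s(\lambda)$. For every $j\le k$, put
$$\theta_{s,j}=\psi(p_s,\lambda_j,\nu_s),\qquad u_{s,j}=1-e^{-\nu_s/\lambda_j}.$$
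Feasibility and Lemma 4.1(c) give
$$\sum_{j\le s}\theta_{s,j}-\nu_s\ge1,\qquad 0\le\theta_{s,j}\le\kappa_0\lambda_j.\tag{6}$$

### 5.2 Within a Round

Each instance keeps a list $L(x)$, initially $A$. It also keeps scores $F^a(x)$ and benchmarks $\Theta_j(x)$, initially zero. Define
$$Z^a_j(x)=\pi_j\exp\frac{\Theta_j(x)-F^a(x)}{\lambda_j},\qquad Z^a(x)=\sum_{j=1}^kZ_j^a(x).$$
A round has four steps, in which $s$ denotes $|L(x)|$.

1. Give each active example with $y(x)\in L(x)$ the weight
$$d(x)=\sum_{j=1}^kZ_j^{y(x)}(x)\,\frac{u_{s,j}}{1-p_su_{s,j}} .$$
Give all other examples weight zero.
2. Obtain a valid answer $h$. If all weights vanish, any answer is valid.
3. At each active $x$, add $\nu_s$ to $F^{h(x)}(x)$, and add $\theta_{s,j}$ to $\Theta_j(x)$ for every $j$.
4. At each active $x$, delete from $L(x)$ every class $a$ with $Z^a(x)\ge e^b$.

Since $Z^a$ is decreasing in $F^a$, the deleted classes are those with the lowest weighted vote.

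### 5.3 Final Classifier

Steps 3 and 4 do not use $y(x)$, so they can be replayed at any $x\in X$. After $T$ rounds, predict the remaining class if there is exactly one. Otherwise predict class 1.

## 6 PERFORMANCE

**Theorem 6.1.** *For any profile, any positive feasible $\lambda$, any sample and any valid answers, the training error of ElimBoost is at most*
$$\frac{e^{\mathrm{Ent}(\pi)}}{1-p_2}\,e^{-T/\Lambda}\le\frac{k}{1-p_2}\,e^{-T/\Lambda}.$$

*Proof.* See Appendix A. □

**Theorem 6.2.** *Let the profile be regular and let $\rho>1/\Lambda_k$. There is $T_0$ such that the following holds for every $T\ge T_0$, every non-memorizing booster with $T$ rounds, and all sufficiently large $m$. On $m$ distinct instances there are labels and answers, valid for each size, for which the training error is at least $e^{-\rho T}$.*

*Proof.* See Appendix B. □

Thus, for every regular profile, the least number of rounds that guarantees training error $\epsilon$ on all samples is $(\Lambda_k+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. For a constant edge, the upper bound is also uniform in the number of classes.

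**Theorem 6.3.** *There is an absolute constant $C$ such that the following hold for all $k\ge2$ and every constant edge $0<\gamma\le1/6$, with $\Lambda_k$ given by (1).*

(a) *The optimal error exponent is exactly $1/\Lambda_k$.*

(b) *ElimBoost with $\lambda=\lambda^*$ has training error at most $Ce^{-T/\Lambda_k}$.*

(c) *$\Lambda_k\le4/\gamma^2$, and $\lambda_j^*\le C/(j\gamma)^2$ for all $j$.*

*Proof.* Part (a) follows from Proposition 4.3 and Theorems 6.1 and 6.2. For (b) and (c), see Appendix C. □

The usual counting argument turns this into a generalization bound.

**Corollary 6.4.** *In the setting of Theorem 6.3, suppose every answer has the form $h(x)=g(x,L(x))$, with $g$ in a fixed finite class $\mathcal G$. Take $T=\lfloor\Lambda_k\ln(Cm)\rfloor+1$. With probability at least $1-\delta$ over an i.i.d. sample, every run with valid answers has generalization error at most $(T\ln|\mathcal G|+\ln(1/\delta))/m$.*

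*Proof.* The training error is below $1/m$, so it is zero. The plan does not depend on the data, so there are at most $|\mathcal G|^T$ final classifiers. A classifier with error above $\epsilon$ fits the sample with probability at most $e^{-\epsilon m}$. Apply the union bound. □

Some restriction on $\gamma$ is necessary in Theorem 6.3(a). For $k=3$, every feasible $\lambda$ has $1\le I_3(\lambda)\le\Lambda\ln6$, since $p_3\le5/6$. On the other hand, one can boost class 1 against class 2, and then the winner against class 3. This gives exponent $\rho_{\rm bin}/2$, which exceeds $\ln 6$ when $\gamma$ is close to $1/2$.

## 7 SMALL EDGES AND NUMERICAL VALUES

For small edges the recursion has a closed form, even when the edge varies with the list size.

**Proposition 7.1.** *Fix $k$ and positive numbers $a_2,\dots,a_k$, and let $p_s=1/s+a_s\gamma$. Put $c_1=0$ and $c_s=s^4a_s^2/(2(s-1))$ for $s\ge2$. If the sequence $(c_s)$ is strictly convex, then the profile is regular for all small $\gamma$, and*
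$$\lim_{\gamma\to0}\gamma^2\Lambda_k=\frac4{c_2}+\sum_{s=3}^k\frac1{c_s-c_{s-1}}.$$

*Proof.* For small $\gamma$, Lemma 4.1(c) shows that $I_s$ vanishes unless all $s$ coordinates are positive. For positive $\lambda$, it is the minimum of $\sum_j\lambda_j\mathrm{kl}(p_s-\delta_j\|p_s)$ over $\delta_j\ge0$ with $\sum_j\delta_j=sa_s\gamma$. On this range,
$$\mathrm{kl}(p_s-\delta\|p_s)=(1+O(\gamma))\frac{s^2\delta^2}{2(s-1)}.$$
Put $W_s=\sum_{j\le s}1/\lambda_j$. By Cauchy–Schwarz and its equality case, uniformly in $\lambda$,
$$I_s(\lambda)=(1+O(\gamma))\,\gamma^2c_s/W_s.\tag{7}$$

Suppose $I_s\ge I_{s-1}$ and $\lambda_{s+1}=\lambda_s$. Then
$$\frac{W_{s+1}}{W_s}=2-\frac{W_{s-1}}{W_s}\le2-\frac{c_{s-1}}{c_s}+O(\gamma).$$
By strict convexity, this is below $c_{s+1}/c_s$ by a fixed positive amount for small $\gamma$. So (7) gives $I_{s+1}>I_s$, which proves regularity.

At $\lambda^*$, (7) gives $W_s/\gamma^2\to c_s$. Take successive differences and use $\lambda_1^*=\lambda_2^*$. □

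For a constant edge, $c_2=8$ and $2(c_s-c_{s-1})=3s^2-s+1-\frac1{(s-1)(s-2)}$ for $s\ge3$, so $(c_s)$ is strictly convex. The optimal number of rounds, relative to binary boosting, therefore tends to
$$R_k=\lim_{\gamma\to0}\frac{\Lambda_k}{\Lambda_2}=1+\sum_{s=3}^k\frac4{3s^2-s+1-\frac1{(s-1)(s-2)}} .$$
Theorem 6.3(c) and dominated convergence also give $\sup_k\Lambda_k/\Lambda_2\to R_\infty$.

**Table 1: Rounds per unit of $\ln(1/\epsilon)$, relative to binary boosting, as $\gamma\to0$.**

| Classes $k$ | 2 | 3 | 4 | 5 | 10 | 26 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Guarantee of [7], at best | 1 | 2 | 3 | 4 | 9 | 25 | $\infty$ |
| Optimum $R_k$ | 1 | 1.163 | 1.252 | 1.309 | 1.429 | 1.507 | 1.557 |

## 8 CONCLUSION

For every number of classes and every constant edge up to $1/6$, recursion (1) gives the best error exponent available from iterative weak learnability. It is attained by always listing all surviving classes and letting each instance eliminate at its own pace.

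Like boost-by-majority, and unlike AdaBoost.Iter, ElimBoost needs the edge and the horizon in advance. The lower bound concerns a black-box weak learner, so a particular base class may be boosted faster. It also applies when all lists in a round must have the same size, but we have not determined the exact exponent under that restriction, or for irregular profiles.

## REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. 2010. Best arm identification in multi-armed bandits. *COLT*.

[2] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. 2025. Of dice and games: A theory of generalized boosting. *COLT*. arXiv:2412.08012.

[3] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. 2023. Multiclass boosting: Simple and intuitive weak learning criteria. *NeurIPS*. arXiv:2307.00642.

[4] N. Brukhim, S. Hanneke, and S. Moran. 2023. Improper multiclass boosting. *COLT*, 5433–5452.

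[5] H. Chernoff. 1959. Sequential design of experiments. *Annals of Mathematical Statistics* 30, 755–770.

[6] I.-K. Cho and J. Libgober. 2021. Iterative weak learnability and multi-class AdaBoost. arXiv:2101.10542.

[7] I.-K. Cho, J. A. Libgober, and C. Ding. 2024. Iterative weak learnability and multiclass AdaBoost. *KDD*.

[8] Y. Freund. 1995. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 256–285.

[9] Y. Freund and R. E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 119–139.

[10] I. Mukherjee and R. E. Schapire. 2013. A theory of multiclass boosting. *Journal of Machine Learning Research* 14, 437–497.

[11] H. Robbins. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41, 1397–1409.

[12] R. E. Schapire. 2001. Drifting games. *Machine Learning* 43, 265–291.

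[13] J. Zhu, H. Zou, S. Rosset, and T. Hastie. 2009. Multi-class AdaBoost. *Statistics and Its Interface* 2, 349–360.

## A PROOF OF THEOREM 6.1

The claimed bound is $e^{-b}$, so we may assume $b>0$.

**At most one class survives.** Suppose two classes remain at some $x$ after round $T$. Then $x$ was active throughout. Let $s_t$ be its list size in round $t$. The lists are nested, so we can order the classes as $a_1,\dots,a_k$ with $L_t(x)=\{a_1,\dots,a_{s_t}\}$ for all $t$.

Let $\tau_j\le T$ be the last round in which $a_j$ is listed. At the start of that round, $Z_j^{a_j}(x)\le Z^{a_j}(x)<e^b$. By (6), the round adds at most $\kappa_0\lambda_j$ to $\Theta_j-F^{a_j}$. Hence
$$\sum_{t\le\tau_j}\big(\theta_{s_t,j}-\nu_{s_t}\mathbb I[h_t(x)=a_j]\big)<\lambda_j\big(b-\ln\pi_j+\kappa_0\big).$$

Sum over $j$. The right sides add up to $\Lambda(b+\mathrm{Ent}(\pi)+\kappa_0)=T$. Since $t\le\tau_j$ exactly when $j\le s_t$, the left sides add up to
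$$\sum_{t=1}^T\Big(\sum_{j\le s_t}\theta_{s_t,j}-\nu_{s_t}\Big)\ge T$$
by (6). This is a contradiction.

**The correct class is rarely deleted.** For $x\in S$, track $Z^{y(x)}(x)$, and freeze its value once $y(x)$ is deleted or $x$ becomes inactive. Let $\Phi$ be the sum of these values over the sample. Initially $\Phi=m$.

Consider an unfrozen example with list size $s$, and let $\xi=\mathbb I[h(x)=y(x)]$. The round multiplies $Z_j^{y(x)}(x)$ by
$$\frac{1-u_{s,j}\xi}{1-p_su_{s,j}}=1+\frac{u_{s,j}}{1-p_su_{s,j}}(p_s-\xi).$$
So the example changes $\Phi$ by $d(x)(p_s-\xi)$. By (2), $\Phi$ never increases.

By the first part, an example is misclassified only if its label was deleted. It then contributes at least $e^b$ to $\Phi$. There are therefore at most $me^{-b}$ such examples. □

## B PROOF OF THEOREM 6.2

We first construct vote distributions that keep two classes plausible against any sequence of lists. A change of measure then bounds the error at one instance. Finally we pass to a weighted sample.

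### B.1 Properties of the Potential

**Lemma B.1.** *Let $r_1\ge\dots\ge r_n>0$, and let $\lambda$ be the minimizer for $V_n(r)$.*

(a) *Give $n$ distinct classes the weights $\lambda_1,\dots,\lambda_n$ and all other classes weight zero. For every list $B$ with $|B|\ge2$, its weights $\lambda_B$ satisfy $I_{|B|}(\lambda_B)\le1$.*

(b) *$V_n(r')\le V_n(r)$ for every rearrangement $r'$ of $r$.*

(c) *If $n\ge3$, then $V_n(r)\le V_{n-1}(r_1,\dots,r_{n-1})+\lambda_1^*r_n$.*

*Proof.* (a) By Lemma 4.1(a), removing the classes of weight zero does not decrease the value. If at most one class remains, the value is zero. If $s\ge2$ remain, it is at most $I_s(\lambda)=1$, because the first $s$ coordinates of $\lambda$ are its $s$ largest.

(b) Feasibility is symmetric in the first two coordinates. Uniqueness therefore gives $\lambda_1\le\lambda_2$, and we may assume $r_1'\ge r_2'$. Then $r_2'\le r_2$. Write
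$$\lambda=(\lambda_1,\lambda_1,\lambda_3,\dots,\lambda_n)+(0,\lambda_2-\lambda_1,0,\dots,0).$$
The first vector is nonincreasing. The rearrangement inequality and $r_2'\le r_2$ give $\lambda\cdot r'\le\lambda\cdot r$.

(c) Let $\lambda'$ be the minimizer for $V_{n-1}(r_1,\dots,r_{n-1})$, and let $\mu$ be its smallest coordinate. Then $(\lambda',\mu)$ is feasible, by tightness and regularity, together with symmetry when $n=3$. Also $1=I_2(\lambda')\ge\mu I_2(1,1)=\mu/\lambda_1^*$. □

### B.2 Keeping Two Classes Plausible

Consider a game of at most $T$ rounds. In round $t$, an opponent presents a list $B_t$ with $|B_t|\ge2$. We reply with a distribution $q_t$ on $B_t$, and each $a\in B_t$ pays $\varphi_{|B_t|}(q_t(a))$. Let $C_a$ be the total paid by class $a$.

**Lemma B.2.** *Let $\beta>1/\Lambda_k$. For all large $T$, some deterministic strategy guarantees $C_a\le\beta T$ for at least two classes $a$.*

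*Proof.* Choose $\epsilon>0$ with $\Lambda_k-2\epsilon\ge(1+\epsilon)/\beta$. Put $\kappa=\mathrm{kl}(1-p_2\|p_2)$ and $\ell=1/\kappa+\epsilon$.

There is $M\ge\lambda_1^*$ with $I_2(\ell,M)\ge1$. Indeed, choose $\nu$ so that the minimizer in (4), for weight $\ell$ and $s=2$, is $1-p_2$. Then $\psi(p_2,\ell,\nu)=\ell\kappa+(1-p_2)\nu$. As $M\to\infty$ we have $\psi(p_2,M,\nu)\to p_2\nu$, so $G_2((\ell,M),\nu)\to\ell\kappa>1$. Fix such an $M$, and choose $\eta\in(0,1)$ with $kM\eta\le\epsilon$.

The *residual* of class $a$ is $1-C_a/(\beta T)$, computed from the payments so far. We maintain a set of $n\ge2$ *protected* classes, initially all of $A$. Let $r$ be their residuals in decreasing order. The potential is $V_n(r)$, which initially equals $\Lambda_k$.

*Main phase.* At the start of each round of this phase, all protected residuals are at least $\eta$. Weight the protected classes by the minimizer $\lambda$ for $V_n(r)$, and the others by zero. Reply to $B_t$ with a distribution attaining $I_{|B_t|}(\lambda_{B_t})$. By Lemma B.1(a), the vector $c\in[0,\kappa_0]^n$ of protected payments satisfies $\lambda\cdot c\le1$. The new residuals are $r'=r-c/(\beta T)$.

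For large $T$, uniformly over the possible $r$ and $c$, we have $r'_j\ge\eta/2$, and every minimizer $\lambda'$ for $V_n(r')$ satisfies $\|\lambda'-\lambda\|_1\le\epsilon/\kappa_0$. If the second claim failed, a convergent subsequence would give two distinct minimizers at a point of the compact set $\{1\ge r_1\ge\dots\ge r_n\ge\eta\}$, contrary to Proposition 4.4. Hence
$$V_n(r')=\lambda'\cdot r-\frac{\lambda'\cdot c}{\beta T}\ge V_n(r)-\frac{1+\epsilon}{\beta T}.$$

Sort the new residuals. By Lemma B.1(b), this does not lower the potential. Then, while $n>2$ and $r_n<\eta$, stop protecting the last class. By Lemma B.1(c), each removal lowers the potential by at most $M\eta$. If now $n=2$ and $r_2<\eta$, move to the final phase. If this never happens, two residuals stay positive and we are done.

*Final phase.* Suppose it starts after $t_0$ rounds. Both residuals are positive. Since $(\ell,M)$ is feasible,
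$$\frac{r_1}\kappa+\epsilon+M\eta\ge V_2(r)\ge\Lambda_k-\frac{(1+\epsilon)t_0}{\beta T}-(k-2)M\eta .$$
By the choice of $\epsilon$ and $\eta$, this implies
$$\beta T\,r_1\ge\kappa(T-t_0).\tag{8}$$

From now on, if a list of size $s$ contains both protected classes, give probability $p_s$ to the second and $1-p_s$ to the first. If it contains exactly one, give that class probability one. Otherwise reply arbitrarily.

The second class pays nothing more. The first pays at most $\varphi_s(1-p_s)\le\kappa$ per round, which (8) allows. □

### B.3 Error at One Instance

Fix $\beta\in(1/\Lambda_k,\rho)$, a plan and an instance $x$. Let $Q$ be the law of the vote sequence when each active round's vote is drawn from the distribution $q_t$ of Lemma B.2.

For each class $a$, define a law $P_a$ by modifying these draws. If $a\in B_t$ and $q_t(a)<p_{|B_t|}$, raise the probability of $a$ to $p_{|B_t|}$ and scale the other probabilities proportionally. Otherwise use $q_t$. Under $P_a$, class $a$ thus receives the vote with probability at least $p_{|B_t|}$ whenever it is listed.

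Under $Q$, the increment of $\ln(Q/P_a)$ in a round has conditional mean equal to the payment of $a$. In a modified round, with $q=q_t(a)$ and $p=p_{|B_t|}$, its conditional second moment is at most
$$q\ln^2(p/q)+\kappa_0^2\le1+\kappa_0^2.$$
In the other rounds the increment is zero. Hence $\ln(Q/P_a)=C_a+N_a$, where $N_a$ is a sum of martingale differences with $\mathbf E_QN_a^2\le(1+\kappa_0^2)T$.

Put $D=\sqrt{2k(1+\kappa_0^2)T}$. By Chebyshev's inequality, with $Q$-probability at least $1/2$ we have $N_a\le D$ for all $a$. For each such vote sequence $v$, Lemma B.2 gives two classes with $P_a(v)\ge e^{-\beta T-D}Q(v)$. At least one of them differs from $f(x,v)$.

Therefore, if $y(x)$ is uniform on $A$ and the votes follow $P_{y(x)}$, the plan errs at $x$ with probability
$$\frac1k\sum_v\sum_{a\ne f(x,v)}P_a(v)\ge\frac{e^{-\beta T-D}}{2k}=:\epsilon_T.\tag{9}$$

### B.4 From One Instance to the Sample

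Label $m$ distinct instances independently and uniformly. In each round, the weak learner draws the votes independently across instances, using at $x$ the transition rule of $P_{y(x)}$. This rule needs only the lists presented at $x$ so far. The learner redraws all votes of the round until the answer is valid for each size.

We bound the probability that a draw is accepted. Among the examples of positive weight and list size $s$, the indicators of a correct vote dominate independent Bernoulli$(p_s)$ variables $\xi_x$. Let $Y=\sum_xd(x)(\xi_x-p_s)$, summed over these examples. If there are none, the condition for size $s$ holds trivially. Otherwise, expanding the fourth moment gives
$$\mathbf EY^4\le K_s(\mathbf EY^2)^2,\qquad K_s=3+\frac1{p_s(1-p_s)}.$$
Hölder's inequality gives $\mathbf E|Y|\ge\sqrt{\mathbf EY^2/K_s}$. Since $\mathbf EY=0$, Cauchy–Schwarz gives $\frac12\mathbf E|Y|\le\sqrt{\mathbf EY^2\,\mathbf P(Y>0)}$. So $\mathbf P(Y\ge0)\ge1/(4K_s)$.

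Different sizes involve disjoint sets of examples. A draw is therefore accepted with probability at least $\alpha=\prod_{s=2}^k(4K_s)^{-1}$, whatever $m$ and the weights are.

For a fixed plan $\mathcal P$, let $\mathbf P_{\mathcal P}$ be the law of all labels and votes when the lists follow $\mathcal P$ and nothing is redrawn. The instances are independent under this law. By (9) and the Chernoff bound, the training error of $\mathcal P$ is below $\epsilon_T/2$ with probability at most $e^{-m\epsilon_T/8}$.

Now consider any outcome of the actual interaction, and let $\mathcal P$ be the plan the booster produces on it. Redrawing multiplies each round's conditional probability by at most $1/\alpha$. The outcome's probability is thus at most $\alpha^{-T}$ times its probability under $\mathbf P_{\mathcal P}$. Summing over the $e^{o(m)}$ possible plans gives
$$\mathbf P\big(\text{training error}<\epsilon_T/2\big)\le\alpha^{-T}e^{o(m)}e^{-m\epsilon_T/8},$$
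which tends to zero as $m\to\infty$. Finally, $\epsilon_T/2\ge e^{-\rho T}$ for large $T$, because $\beta<\rho$ and $D=O(\sqrt T)$. □

## C PROOF OF THEOREM 6.3(b) AND (c)

Write $\lambda$ for the infinite nonincreasing sequence defined by (1). We use the inequality $\mathrm{kl}(q\|p)\ge(p-q)^2/(2p)$ for $q\le p$.

**The sum.** For $s\ge2$, monotonicity gives $1=I_s(\lambda)\ge\lambda_s\,s\,\mathrm{kl}(1/s\|p_s)$. Hence
$$\lambda_s\le\frac{2(1+s\gamma)}{(s\gamma)^2}.\tag{10}$$
The minimizer (3) for $I_s(\lambda)$ is nonincreasing, so $q_j\le1/j$. For $2/\gamma<j\le s$, this gives $q_j\le p_s/2$ and $\varphi_s(q_j)\ge\gamma/8$. Since $I_s(\lambda)=1$ for every $s$,
$$\sum_{j>2/\gamma}\lambda_j\le8/\gamma.\tag{11}$$
Together with $\Lambda_2\le1/(2\gamma^2)$ and $\gamma\le1/6$, these bounds give
$$\gamma^2\Lambda_k\le\frac12+2\sum_{s\ge3}s^{-2}+2\gamma\ln\frac1\gamma+8\gamma<4 .$$

**Individual terms.** Inequality (10) gives the required bound while $s\gamma$ is at most an absolute constant, and $\lambda_1=\lambda_2$. So let $s\ge1011/\gamma$, in which case $p_s\le2\gamma\le1/3$. Let $\nu$ be the multiplier of $I_s(\lambda)$.

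Taking $q=p_s$ in (4) gives $\psi(p_s,\lambda_j,\nu)\le p_s\nu$. Thus $1=G_s(\lambda,\nu)\le s\gamma\nu$, or $1/\nu\le s\gamma$.

For an upper bound on $\nu$, let $n=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. The first $n$ coordinates in (3) sum to at most $1/2$, and every coordinate satisfies $q_j\le3\gamma e^{-\nu/\lambda_j}\le3\gamma\lambda_j/\nu$. By (10) and (11),
$$\sum_{j>n}\lambda_j\le\frac6{n\gamma^2}+\frac8\gamma\le\frac{56}\gamma.$$
Therefore $1/2\le168/\nu$, so $\nu\le336$.

The inequality $G_{s+1}(\lambda,\nu)\le1=G_s(\lambda,\nu)$ reads
$$\psi(p_{s+1},\lambda_{s+1},\nu)\le\sum_{j\le s}\big[\psi(p_s,\lambda_j,\nu)-\psi(p_{s+1},\lambda_j,\nu)\big].\tag{12}$$
Since $1-e^{-z}\ge z/(1+z)$, the left side is at least $\gamma/(1/\lambda_{s+1}+1/\nu)$. For $p\le p_s$,
$$\partial_p\psi(p,\lambda_j,\nu)\le\tfrac32\lambda_j(1-e^{-\nu/\lambda_j})\le\frac{3}{2\gamma}\,\psi(p_s,\lambda_j,\nu).$$
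Also $p_s-p_{s+1}\le s^{-2}$ and $\sum_{j\le s}\psi(p_s,\lambda_j,\nu)=1+\nu\le337$. So the right side of (12) is at most $1011/(2\gamma s^2)$. It follows that
$$\frac1{\lambda_{s+1}}\ge\frac{2(s\gamma)^2}{1011}-s\gamma\ge\frac{(s\gamma)^2}{1011}.$$
This completes (c).

**The leading constant.** We have $\Lambda_k\ge\Lambda_2\ge4/(9\gamma^2)$, so (c) gives $\pi_j\le C'/j^2$ for an absolute constant $C'$. Since $\sum_j1/(j(j+1))\le1$, Gibbs' inequality gives
$$\mathrm{Ent}(\pi)\le\sum_j\pi_j\ln\big(j(j+1)\big)\le C'\sum_{j\ge1}\frac{\ln(j(j+1))}{j^2}<\infty .$$
This bound depends on neither $k$ nor $\gamma$. Since $1/(1-p_2)\le3$, Theorem 6.1 gives (b). □
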